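\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,mathtools,amsthm,url}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Counting Disobeyed Recommendations in Unknown Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
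\maketitle

\begin{abstract}
We study a moderator who recommends actions to the agents of an unknown finite game and sees what they play. Existing guarantees bound the total incentive to deviate. We count instead the rounds in which somebody does deviate, and we determine the optimal growth of this count for almost every game. Over $T$ rounds it is bounded if the game has a pure Nash equilibrium or several correlated equilibria. It is linear in $T$ if the correlated equilibrium is unique and uses every action. In the remaining case two agents randomize over $s$ actions each, and the count is asymptotically $\Theta(s^{3/2}\log\log T)$, with absolute constants. One algorithm attains all three rates, under both best-response and quantal-response behavior, and it only needs to see whether everybody complied. In the doubly logarithmic case it is essential to recommend, rarely, an action that no equilibrium uses.
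\end{abstract}

\section{Introduction}

A platform that suggests routes, bids or prices to competing users wants its suggestions to be followed, but it seldom knows the users' utilities. Alanqary, Baba, Wu and Bayen \cite{ABWB} model such a platform as a moderator in an unknown game. In each round the moderator announces a distribution over action profiles, draws a profile, and tells each agent her own component. Each agent responds on the assumption that the others comply. They show that the accumulated \emph{incentive} to deviate can be kept logarithmic in the number of rounds $T$.

A small incentive is not the same as compliance. A best-responding agent deviates for any positive gain, so a moderator with vanishing regret may be disobeyed in every round. Moreover, the platform never sees the incentives, while it does see the deviations. This leads to our question:
\begin{center}
\emph{In how many rounds must a moderator who does not know the game be disobeyed?}
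\end{center}

Two small games show what is involved. In matching pennies, strict incentives to comply would require $x_{HT}<x_{HH}<x_{TH}<x_{TT}<x_{HT}$, so the moderator has no margin for error. Now give the row agent a third action, keep the game zero-sum, and consider
\[
u_1=-u_2=\begin{pmatrix}1&0\\0&1\\2&-2\end{pmatrix},
\qquad
\bx\ \propto\ \begin{pmatrix}1+\delta&1\\1+2\delta&1+3\delta\\0&\delta\end{pmatrix},
\qquad 0<\delta<1 .
\]
The unique correlated equilibrium has not changed, and it does not use the new row. Under $\bx$, however, it is strictly optimal to follow every recommendation except the new one. The moderator buys a margin of order $\delta$ by accepting disobedience with probability of order $\delta$. It then has to learn fast enough to let $\delta$ shrink.

\paragraph{Our contributions.} We answer two questions.
\begin{itemize}
\item[-] \textbf{Compliance}: In which games can disobedience be made rare?
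\item[-] \textbf{Cost of learning}: In those games, how much disobedience does ignorance of the utilities cause?
\end{itemize}

\begin{theorem}[Informal trichotomy]
For almost every game, the optimal number of disobeyed rounds is
\begin{itemize}
\item[-] $O(1)$ if there is a pure Nash equilibrium or more than one correlated equilibrium;
\item[-] $\Theta(\log\log T)$ if the correlated equilibrium is unique, is not pure, and leaves some action unused;
\item[-] $\Theta(T)$ if the correlated equilibrium is unique and uses every action.
\end{itemize}
The last case has positive measure only for two agents with equally many actions.
\end{theorem}

In the middle case exactly two agents randomize, each over the same number $s$ of actions. Up to an absolute factor, this number alone determines the leading constant. The number of agents, the number of action profiles and the conditioning of the payoffs do not enter.

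\begin{theorem}[Informal optimal rate]
In the middle case, one algorithm is disobeyed in at most $(40+o(1))s^{3/2}\log\log T$ rounds. Every algorithm is disobeyed in at least $(\frac1{250}-o(1))s^{3/2}\log\log T$ rounds in almost every such game.
\end{theorem}

The formal statements are Theorems~\ref{thm:structure}, \ref{thm:upper} and \ref{thm:lower}. They concern a fixed game as $T\to\infty$. The lower-order terms depend on the game, and we make no claim of computational efficiency.

The exponent $3/2$ lies between the two obvious guesses: the equilibrium has about $2s$ coordinates, and it is determined by $2s^2$ payoffs. It arises as follows. A moderator who knows the equilibrium to $\ell$ bits can afford about $2^\ell$ rounds between deviations, so the \emph{time} of one deviation can carry $\ell$ bits. These bits concern one incentive constraint, but they may be spread over many of its coefficients. Learning all coefficients to $g$ bits therefore costs about $s^2g/\ell$ deviations. After that, a Newton step gains $g$ bits at the cost of about $s$ deviations. Doubling $\ell$ costs about $s^2g/\ell+s\ell/g$, whose minimum is of order $s^{3/2}$. Our main technical result is that no other strategy does better.

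\subsection{Related work}

\paragraph{Recommendations and inverse optimization.}
The regret bound of \cite{ABWB} comes from a reduction to the cutting-plane problem of Gollapudi et al.\ \cite{GGKMPS}. That problem now has efficient algorithms with regret independent of $T$ \cite{Cai}, including one with optimal dependence on the dimension \cite{Gupta}. Substituting them into the reduction makes the incentive regret bounded. This does not bound the number of deviations. Indeed, in our middle case a moderator who recommends a correlated equilibrium of an accurate but inexact estimate of the game is disobeyed with probability bounded away from zero (Remark~\ref{rem:open}). We are not aware of earlier bounds on the number of disobeyed rounds in this model.

\paragraph{Doubly logarithmic learning.}
Approaching a threshold in small steps from its cheap side is the idea behind the $\Theta(\log\log T)$ regret of Kleinberg and Leighton for posted prices \cite{KL}. The same rate appears in persuasion of a single receiver \cite{FTX,LiLin}, and in contextual pricing \cite{LPS}, where the leading term is linear in the number of unknown parameters. In those problems there is always a decision that is sure to be accepted, such as a zero price. Here there may be none, and the dependence on the dimension is different. We also borrow from numerical analysis the device of reusing one approximate Jacobian for many Newton steps \cite{Sham,Brent}. Our lower bound is related in spirit to Rabin's bound on the number of scalar products needed to solve a linear system \cite{Rabin}, although one deviation can reveal part of many scalar products.

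\paragraph{Correlated equilibria of generic games.}
Draisma, Hoyer and Portakal \cite{DHP} show that the correlated equilibrium polytope of a generic game is a point or is full-dimensional on the actions it uses. Rudov, Sandomirskiy and Yariv \cite{RSY} show that, generically, a Nash equilibrium with three or more randomizing agents is not an extreme correlated equilibrium. Parts (a) and (b) of Theorem~\ref{thm:structure} are versions of these results, and we do not claim them as new. We include short proofs because our notion of genericity differs and because part (c) needs the same lemma. The proofs use the dual vectors of Hart and Schmeidler \cite{HS} and Myerson \cite{Myerson}.

\section{Model and preliminaries}\label{sec:model}

There are $n\ge2$ agents. Agent $i$ has a set $A_i$ of $m_i\ge2$ actions and a utility $u_i:A\to\R$, where $A=\prod_iA_i$. Let $m=\max_im_i$. Logarithms are to base $2$, and unmarked norms are Euclidean. A \emph{constraint} is a triple $e=(i,a,b)$ with $a\ne b$ in $A_i$. It defines a linear form on $\R^A$,
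\[
\varphi_e(\bx)=\varphi_i(a,b,\bx)=\sum_{\ba_{-i}}\bx(a,\ba_{-i})\bigl(u_i(b,\ba_{-i})-u_i(a,\ba_{-i})\bigr).
\]
A distribution $\bx\in\Delta(A)$ \emph{uses} $a\in A_i$ if $\bx(a,\cdot)\neq0$. It is a \emph{correlated equilibrium} (CE) if $\varphi_e(\bx)\le0$ for all $e$. A CE is \emph{strict} if $\varphi_i(a,b,\bx)<0$ whenever it uses $a$ and $b\ne a$.

\paragraph{Recommendations.}
The protocol is that of \cite{ABWB}. The moderator knows only the action sets. In round $t$ it chooses a mechanism $\bx^{(t)}\in\Delta(A)$, recommends $\ba^{(t)}\sim\bx^{(t)}$, and observes the realized profile $\ba^{\star(t)}$. The round is \emph{disobeyed} if $\ba^{\star(t)}\ne\ba^{(t)}$. We write $D_T$ for the number of disobeyed rounds among the first $T$.

\paragraph{Choice models.}
We assume only the following, conditionally on the past, the mechanism $\bx$ and the recommendation $\ba$.
\begin{itemize}
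\item[(C1)] If $\varphi_i(a_i,b,\bx)<0$ for all $b\ne a_i$, then agent $i$ plays $a_i$.
\item[(C2)] If $\varphi_i(a_i,b,\bx)>0$ for some $b$, then agent $i$ deviates with probability at least $1/2$.
\end{itemize}
Best response satisfies both conditions with any tie-breaking rule. So does the quantal response of \cite{ABWB}, for every $\beta\ge0$. It gives action $b$ the weight $\exp(\beta\varphi_i(a_i,b,\bx))$ if $\varphi_i(a_i,b,\bx)\ge0$ and weight zero otherwise, with $a_i$ itself having weight one.

Call a round \emph{safe} if the hypothesis of (C1) holds for all agents, and \emph{exposed} if that of (C2) holds for some agent. Let $\pi(\bx)$ be the probability that a round with mechanism $\bx$ is exposed.

\begin{lemma}\label{lem:hoffman}
Suppose that $\bx^\star$ is the only CE. There are $H,c>0$ such that
\begin{itemize}
\item[(i)] $\|\bx-\bx^\star\|\le H\pi(\bx)$ for every $\bx\in\Delta(A)$;
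\item[(ii)] $\pi(\bx)\ge c$ for every $\bx\ne\bx^\star$ that uses only actions used by $\bx^\star$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\varphi_i(a,b,\bx)>0$, the round is exposed whenever $a$ is recommended to $i$. Hence $\varphi_e(\bx)\le2\|u\|_\infty\pi(\bx)$ for all $e$. By Hoffman's bound \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. This gives (i). A mechanism as in (ii) violates some constraint $(i,a,b)$ with $a$ used by $\bx^\star$. Near $\bx^\star$ the probability of $a$ is bounded below, and away from $\bx^\star$ part (i) applies.
\end{proof}

\paragraph{Types of games.}
A game is \emph{generic} if its $n|A|$ payoffs are algebraically independent over $\Q$. Lebesgue-almost every game is generic.

\begin{definition}
A game has \emph{type I} if it has a pure Nash equilibrium or more than one CE. Otherwise it has a unique CE, which is not pure. The game then has \emph{type II} if this CE leaves some action of some agent unused, and \emph{type III} if it uses all actions.
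\end{definition}

\section{Compliance in known games}\label{sec:structure}

We first determine how much margin is available to a moderator who knows the game.

\begin{theorem}\label{thm:structure}
Let the game be generic.
\begin{itemize}
\item[(a)] It has type I if and only if it has a strict CE.
\item[(b)] In types II and III, the CE is a Nash equilibrium $\bx^\star=\bigotimes_ip_i$ in which exactly two agents randomize, each over the same number $s\ge2$ of actions. With $S_i=\operatorname{supp}p_i$, we have $\varphi_i(a,b,\bx^\star)<0$ for $a\in S_i$ and $b\notin S_i$.
\item[(c)] In type II, some $\bz\in\R^A$ with positive entries has $\varphi_i(a,b,\bz)<0$ for all $i$, all $a\in S_i$ and all $b\neq a$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas, which are proved in Appendix~\ref{app:structure}. An \emph{equalizer} on a box $R=\prod_iR_i\subseteq A$ is a mixed profile $p$ with $\operatorname{supp}p_i=R_i$ such that $u_i(\cdot,p_{-i})$ is constant on $R_i$, for every $i$.

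\begin{lemma}\label{lem:boxes}
Let $p$ be an equalizer on $R$ in a generic game, and put $t_i=|R_i|-1$. For every agent $i$:
\begin{itemize}
\item[(i)] $t_i\le\sum_{j\ne i}t_j$;
\item[(ii)] $u_i(b,p_{-i})\ne u_i(p)$ for every $b\notin R_i$;
\item[(iii)] if $t_i\ge1$ and $p'$ is an equalizer on a box disjoint from $R$, then $p'_i\neq p_i$.
\end{itemize}
\end{lemma}

A \emph{dual vector} is a family $\alpha=(\alpha_e)\ge0$ such that $\Phi_\alpha=\sum_e\alpha_e\varphi_e$ is nonnegative on $\R^A_+$. We read $\alpha_{(i,a,b)}$ as the jump rate from $a$ to $b$ of a continuous-time Markov chain on $A_i$.

\begin{lemma}\label{lem:dual}
Let $\alpha$ be a dual vector of a generic game. Suppose that $\alpha_{(i,a,b)}>0$ for some constraint whose action $a$ is used by a CE. Then each of the $n$ chains has exactly one recurrent class. The product of their stationary distributions is the only CE, and it is not pure.
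\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) In types II and III, the unique CE is a Nash equilibrium by Nash's theorem. A randomizing agent is indifferent, so this CE is not strict.

Conversely, suppose that no CE is strict. Then some $e=(i,a,b)$, with $a$ used by a CE, has $\varphi_e=0$ on all CEs; otherwise an average of CEs would be strict. By Farkas' lemma, $\varphi_e$ plus a nonnegative combination of the constraint forms is nonnegative on $\R_+^A$. This is a dual vector with $\alpha_e>0$, and Lemma~\ref{lem:dual} excludes type I.

(b) The profile $p$ is an equalizer on $S=\prod_iS_i$, so the last assertion follows from Lemma~\ref{lem:boxes}(ii). Put $t_i=|S_i|-1$ and order the agents so that $t_1\ge t_2\ge\cdots$. Lemma~\ref{lem:boxes}(i) gives $\sigma:=\sum_{j\ge2}t_j\ge t_1\ge1$. It remains to show $\sigma=t_2$. If $\sigma>t_2$, then
\[
|S|\ge(1+t_1)(1+t_2)(1+\sigma-t_2)\ge2(1+t_1)\sigma\ge(1+t_1)(t_1+\sigma)\ge\sum_j(1+t_j)t_j=:K .
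\]
Equality in the last two steps would force $\sigma=t_1=t_2$, so $|S|>K$. Now $K$ is the number of constraints $(i,a,b)$ with $a,b\in S_i$. Some nonzero $\by\in\R^S$ with coordinate sum zero is therefore annihilated by $K-1$ of them. Choose its sign so that the remaining one is nonpositive. For small $\epsilon>0$ the vector $\bx^\star+\epsilon\by$ is a second CE, a contradiction.

(c) Suppose that no $\bz\ge0$ satisfies the inequalities. By the minimax theorem there is a nonzero dual vector supported on constraints $(i,a,b)$ with $a\in S_i$. An unused action is absorbing for its chain. By Lemma~\ref{lem:dual} it is then the only recurrent class of that chain, so the CE uses it, a contradiction. A small perturbation makes all entries of $\bz$ positive.
\end{proof}

In type II, a moderator who knows the game can play the normalization of $\bx^\star+t^{-2}\bz$ in round $t$ and keep $\E D_T$ bounded. The growth of $D_T$ in type II is thus entirely a cost of learning.

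\begin{remark}\label{rem:open}
Every $s$ with $2\le s\le\min(m_1,m_2)$ occurs on an open set of games. Let $S_1=S_2=[s]$, let the other $S_i$ be singletons, and make all remaining actions strictly dominated. On $S$, let $u_1=-u_2$ be the indicator of $a_1=a_2$. A CE then satisfies $\bx(b,b)\le\bx(a,b)\le\bx(a,a)$ for all $a,b\in[s]$, so it is uniform on $S$. By \cite[Proposition 1]{Viossat}, all games near a game with a unique CE have a unique CE with the same support.

The same proposition and Lemma~\ref{lem:hoffman}(ii) show that, in types II and III, the CE of a good estimate of the game has $\pi\ge c$ unless it equals $\bx^\star$ exactly.
\end{remark}

\section{Algorithm for rarely disobeyed recommendations}\label{sec:alg}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} uses only the action sets and, after each round, whether that round was disobeyed. In a generic game of type I, $D_T$ is bounded by a constant depending on the game. In a generic game of type II,
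\[
\limsup_{T\to\infty}\frac{D_T}{\log\log T}\le40s^{3/2}\quad\text{almost surely,}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\E D_T}{\log\log T}\le40s^{3/2}.
\]
\end{theorem}

\subsection{The algorithm}

The algorithm guesses a finite description of the game near its equilibrium and then refines its estimate of the equilibrium in stages. Each stage squares the error bound.

\paragraph{Guesses.}
A \emph{guess} consists of the following data.
\begin{itemize}
\item[-] Two agents, renamed $1$ and $2$, sets $S_i\subseteq A_i$ ($i=1,2$) of a common size $s\ge2$, and one action for each other agent.
\item[-] A number $\theta_0\in\{\frac12,\frac13,\dots\}$, and rational distributions $\hat p_i$ on $S_i$ with all entries at least $\theta_0$.
\item[-] For $i=1,2$, a set $E_i$ of $s-1$ constraints $(i,a,b)$ with $a,b\in S_i$.
\item[-] A rational $\kappa>0$, and vectors $\bz_e,\bv_e\in\Q^A$ for each $e\in E_1\cup E_2$.
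\end{itemize}
Let $\hat\bx$ be the product of the current $\hat p_1$, $\hat p_2$ and the fixed actions. For $e=(i,a,b)$ write $j=3-i$. For $\eta\in\R^{S_j}$, let $\iota_e\eta\in\R^A$ have entry $\eta(a')$ at the profile where $i$ plays $a$, $j$ plays $a'$ and the others play their fixed actions, and zero elsewhere. We require that
\[
Z_e=\{\bz_e+\xi\bv_e+\kappa\iota_e\eta:\ |\xi|\le3s,\ \|\eta\|_\infty\le1\}
\]
lie in $\R^A_+$. There are countably many guesses. Put $d=\lceil\sqrt s\,\rceil$ and $L=2d+7$.

\paragraph{Measuring a constraint with one deviation.}
Algorithm~\ref{alg:sweep} pushes a paraboloid toward the hyperplane $\varphi_e=0$. The point of first contact reveals the slopes of the hyperplane in all coordinates of a set $J\subseteq S_j$ at once. For $J=\emptyset$ the only grid point is $\eta=0$, and the sweep measures the position of the hyperplane.

\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(e,J,\delta)$, with the current $\theta$ and $\hat\bx$}\label{alg:sweep}
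\DontPrintSemicolon
\For{$\lambda=-s-2,\ -s-2+\theta^4,\ \dots,\ 2$}{
 \For{$\eta\in(\theta^2\mathbb Z\cap[-1,1])^J$, extended by zero to $S_j$}{
  $\by\gets\bz_e+(\lambda-\frac12\|\eta\|^2)\bv_e+\kappa\iota_e\eta$\;
  \emph{Test:} play the normalization of $\hat\bx+\delta\by$ for $1/\theta$ rounds\;
  As soon as a round is disobeyed, \textbf{abort} if this is the first test, and otherwise \Return $(\lambda,\eta)$\;
 }
}
\textbf{abort}\;
\end{algorithm}

\paragraph{Refining the equilibrium.}
Algorithm~\ref{alg:stage} measures the indifference equations once, $d$ coefficients at a time, and then makes $L$ Newton steps.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}$, with the current $\theta$}\label{alg:stage}
\DontPrintSemicolon
\For{$e=(i,a,b)\in E_1\cup E_2$}{
 Split $S_{3-i}$ into at most $d$ sets $J$ of size at most $d$, and call $\textsc{Sweep}(e,J,\theta^{L-1})$ for each\;
 Assemble the returned vectors $\eta$ into $\hat g_e\in\R^{S_{3-i}}$\;
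}
For $i=1,2$, let $\hat\Gamma_i$ have rows $\hat g_e^\top$ ($e\in E_i$) and a last row $\one^\top$; \textbf{abort} if it is singular\;
\For{$r=L,\dots,2L-1$}{
 $\delta\gets\theta^{r-1}$\;
 \For{$e=(i,a,b)\in E_1\cup E_2$}{
  Let $\lambda_e$ and $\lambda_e'$ be the levels returned by $\textsc{Sweep}(e,\emptyset,\delta)$ and $\textsc{Sweep}(e,\emptyset,2\delta)$\;
  $\rho_e\gets2\kappa\delta(\lambda'_e-\lambda_e)/\hat p_i(a)$\;
 }
 For $i=1,2$, set $\hat p_{3-i}\gets\hat p_{3-i}-\hat\Gamma_i^{-1}\bigl((\rho_e)_{e\in E_i},0\bigr)$; \textbf{abort} if an entry is below $\theta_0$\;
}
\end{algorithm}

The last row of $\hat\Gamma_i$ keeps the sum of the entries of $\hat p_{3-i}$ equal to one. An abort ends the current attempt of Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Rarely disobeyed recommendations}\label{alg:main}
\DontPrintSemicolon
Fix an enumeration of the guesses and an enumeration of the rational mechanisms\;
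\For{attempt $l=1,2,\dots$}{
 Load guess number $k$, where $2^{k-1}$ is the largest power of $2$ dividing $l$, and set $\theta\gets\theta_0$\;
 \Repeat{an abort occurs}{
  \emph{Probe:} play the first rational mechanism not yet probed, until a round is disobeyed\;
  Run $\textsc{Stage}$, and set $\theta\gets\theta^2$\;
 }
}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}}

In the next two lemmas the game is generic of type II, agents $1$ and $2$ randomize, and the guessed supports are the true ones. Let $E$ be the set of constraints $(i,a,b)$ with $a,b\in S_i$. We first show that enough of them can be tested in isolation.

\begin{lemma}\label{lem:guess}
The data $E_i,\kappa,\bz_e,\bv_e$ can be chosen so that the following hold for each $e\in E_1\cup E_2$.
\begin{itemize}
\item[(i)] On $Z_e$ all coordinates are positive, and $\varphi_{e'}<0$ for every $e'\in E\setminus\{e\}$.
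\item[(ii)] $\varphi_e(\bv_e)>0$. With $\psi_e=\varphi_e/\varphi_e(\bv_e)$, and $g_e$ defined by $\langle g_e,\eta\rangle=\kappa\psi_e(\iota_e\eta)$, we have $|\psi_e(\bz_e)|\le\frac12$ and $\|g_e\|_\infty\le1$.
\item[(iii)] For $i=1,2$, the matrix $\Gamma_i$ with rows $g_e^\top$ ($e\in E_i$) and $\one^\top$ is invertible.
\end{itemize}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:structure}(c), the cone $P=\{\bx\ge0:\varphi_e(\bx)\le0\ \forall e\in E\}$ is full-dimensional. By genericity, no two of its defining forms are proportional. Thus, at a relative interior point of a facet, exactly one defining inequality is tight.

Fix $i\in\{1,2\}$ and $j=3-i$. Consider the forms $\eta\mapsto\varphi_e(\iota_e\eta)$, where $e$ ranges over the facet-defining constraints of agent $i$. They vanish at $p_j$. Suppose that their common kernel is larger than $\R p_j$. It then contains some $\eta\neq0$ with coordinate sum zero. Replace $p_j$ by $p_j+\epsilon\eta$ in $\bx^\star$, with $\epsilon>0$ small. The facet-defining constraints of both agents still vanish, so the new distribution lies in $P$. By Theorem~\ref{thm:structure}(b) it is a second CE, which is impossible. So the common kernel is $\R p_j$, and we let $E_i$ index $s-1$ independent forms among these. Since $\langle\one,p_j\rangle=1$, this gives (iii).

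For $e\in E_i$, take a relative interior point of its facet. Choose a small $\bv_e$ with $\varphi_e(\bv_e)>0$, then a small $\kappa$, and then $\bz_e$ close to that point. This gives (i) and (ii).
\end{proof}

Fix such data. Constants below depend on them and on the game, but not on $\theta$, $\theta_0$ or $\hat p$.

\begin{lemma}\label{lem:stage}
There is $C$ such that the following holds whenever $\theta\le\theta_0$ and $\theta_0$ is small enough. If a stage starts with $\max_i\|\hat p_i-p_i\|\le\theta^L$, then with conditional probability at least $1-C\theta$ it does not abort and ends with $\max_i\|\hat p_i-p_i\|\le\theta^{2L}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: One sweep.}
Consider a sweep for $e=(i,a,b)$ that is called with $\max_{i'}\|\hat p_{i'}-p_{i'}\|\le\theta^r$ and $\delta\in\{\theta^{r-1},2\theta^{r-1}\}$, where $r\ge L$. Then $\hat\bx-\bx^\star=O(\theta\delta)$, and every tested $\by$ lies in the compact set $Z_e$. For $e'\in E\setminus\{e\}$ we get
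\[
\varphi_{e'}(\hat\bx+\delta\by)=\delta\bigl(\varphi_{e'}(\by)+O(\theta)\bigr)<0 .
\]
Constraints from a used to an unused action are negative at $\bx^\star$, hence also at $\hat\bx+\delta\by$. So when the recommendation lies in $S$, only $e$ can cause a deviation.

Let $g$ be the restriction of $g_e$ to $J$, and let $c=\psi_e(\hat\bx)/\delta+\psi_e(\bz_e)$, so that $|c|\le1$. The \emph{value} of a test is
\begin{equation}\label{eq:value}
\delta^{-1}\psi_e(\hat\bx+\delta\by)=\lambda-\lambda^\star-\tfrac12\|\eta-g\|^2,
\qquad\text{where }\lambda^\star=-c-\tfrac12\|g\|^2 .
\end{equation}
Call the sweep \emph{clean} if all its recommendations lie in $S$ and no test of positive value is obeyed throughout. The sweep has $O(\theta^{-2d-5})$ rounds, and each leaves $S$ with probability $O(\delta)=O(\theta^{2d+6})$. By (C2), the first test of positive value is obeyed throughout with probability at most $(1-p_i(a)/4)^{1/\theta}$. The sweep is therefore clean with probability $1-O(\theta)$.

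All values at the first level are negative, and the value at $\lambda=2$, $\eta=0$ is positive. A clean sweep thus returns a pair $(\lambda,\eta)$ of nonnegative value, and all values at the preceding level $\lambda-\theta^4$ are nonpositive. Some grid point is within $\theta^2$ of $g$ in each coordinate, so \eqref{eq:value} gives
\[
\tfrac12\|\eta-g\|^2\le\lambda-\lambda^\star\le(1+d/2)\theta^4 .
\]
Hence $\eta=g+O(\theta^2)$. If $J=\emptyset$, then $\lambda=-c+O(\theta^4)$.

\textbf{Step 2: The Newton steps.}
Suppose that all sweeps so far were clean. Then $\hat\Gamma_i=\Gamma_i+O(\theta^2)$, and this matrix has a bounded inverse. Suppose that step $r$ starts with error at most $\theta^r$. Since $\kappa\psi_e(\hat\bx)=\hat p_i(a)\langle g_e,\hat p_j\rangle$, Step 1 gives
\[
\lambda'_e-\lambda_e=\frac{\psi_e(\hat\bx)}{2\delta}+O(\theta^4),
\qquad
\rho_e=\langle g_e,\hat p_j\rangle+O(\theta^{r+3}).
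\]
As $\langle g_e,p_j\rangle=0$, the vector $((\rho_e)_{e\in E_i},0)$ equals $\Gamma_i(\hat p_j-p_j)+O(\theta^{r+3})$. The new error is
\[
(I-\hat\Gamma_i^{-1}\Gamma_i)(\hat p_j-p_j)+O(\theta^{r+3})=O(\theta^{r+2}).
\]
For small $\theta_0$ it has norm at most $\theta^{r+1}$, and no entry of $\hat p_j$ falls below $\theta_0$. Induction on $r$ and a union bound over the sweeps finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each probe and each sweep contains at most one disobeyed round. Under a guess of size $s$, a probe and the following stage therefore contain at most
\[
1+2(s-1)(d+2L)\le2s(5\sqrt s+19)\le40s^{3/2}
\]
disobeyed rounds.

In type I there is a strict CE, and a nearby rational distribution with the same support is also a strict CE. Suppose that it is number $k_0$ in the enumeration. Its probe is never disobeyed, so $D_T\le40m^{3/2}k_0$.

Now let the game have type II. Stage $k=0,1,\dots$ of an attempt has $1/\theta\ge2^{2^k}$, and it lasts at least that many rounds unless it aborts. Each attempt therefore starts at most $\log\log T+2$ probes by round $T$.

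Complete the data of Lemma~\ref{lem:guess} to a guess by taking $\theta_0$ small, with $C\sum_k\theta_0^{2^k}\le\frac12$, and $\|\hat p_i-p_i\|\le\theta_0^L$. By Lemma~\ref{lem:stage}, an attempt with this guess never aborts with conditional probability at least $\frac12$. The guess recurs periodically, so the total number $X$ of attempts has finite expectation.

An attempt whose guessed support differs from $S$ almost surely completes only finitely many stages. Indeed, $\hat\bx$ has entries at least $\theta_0^2$ on its support, so it stays a fixed distance from $\bx^\star$. So does the first test of every late stage. By Lemma~\ref{lem:hoffman}(i) and (C2), the probability that this test is obeyed throughout tends to zero.

Almost surely, then, either $D_T$ is bounded or the last attempt has the true size $s$. Earlier attempts contribute a finite amount, which proves the almost sure bound. Finally, $D_T\le40m^{3/2}X(\log\log T+2)$, so the reverse Fatou lemma gives the bound in expectation.
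\end{proof}

\section{Lower bounds}\label{sec:lower}

The moderator may now be arbitrary, and it sees the full realized profiles. An exceptional set of games cannot be avoided, since a moderator may have been designed for one particular game.

\begin{theorem}\label{thm:lower}
Fix any randomized moderator. For almost every game, and any behavior satisfying (C1) and (C2), almost surely
\[
\liminf_{T\to\infty}\frac{D_T}{\log\log T}\ge\frac{s^{3/2}}{250}\quad\text{in type II},
\qquad\qquad
\liminf_{T\to\infty}\frac{D_T}{T}>0\quad\text{in type III}.
\]
By Fatou's lemma, the same bounds hold for $\E D_T$.
\end{theorem}

Collect the moderator's randomness, including that used to draw recommendations, into a \emph{seed}. Given the seed, each mechanism and recommendation is a function of the earlier realized profiles. Only countably many pairs $(\bx,\ba)$ can therefore occur. For each of them, a tie $\varphi_i(a_i,b,\bx)=0$ with $b\ne a_i$ confines the payoffs to a hyperplane. By Fubini's theorem, in almost every game there is almost surely no tie, so every round is safe or exposed. We discard further null sets below in the same way; all objects involved can be chosen measurably.

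This already settles type III. The mechanism $\bx^\star$ always produces a tie, so it is never played. By Lemma~\ref{lem:hoffman}(ii), each round is disobeyed with conditional probability at least $c/2$, and the strong law for martingales applies. The rest of the section treats type II.

\subsection{Records, cells and widths}

There are finitely many possible supports, so fix $S$, with agents $1$ and $2$ randomizing. Let $U\in\R^{S_1\times S_2}$ be the payoff matrix of agent $1$ on $S$. Fix the seed and all other payoffs. Let $U$ range over an open unit cube $\K_\emptyset$, taken from a countable cover of $\R^{S_1\times S_2}$. Define the polynomial map
\[
Q(U)=\adj(U)\one\in\R^{S_2},\qquad\text{so that}\qquad UQ(U)=\det(U)\one .
\]
In a generic game of type II with support $S$, the matrix $U$ is invertible and $Up_2\in\R\one$. Hence $Q(U)$ is a nonzero multiple of $p_2$.

\paragraph{Records.}
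A \emph{record} of length $k$ is a sequence $h=(\tau_j,e_j,\bb_j)_{j\le k}$ of positive integers, constraints and profiles. It describes a play up to its $k$th exposed round. The $j$th exposed round has number $\tau_1+\dots+\tau_j$. In that round, with $e_j=(i,a,b)$, agent $i$ is recommended $a$, the mechanism has $\varphi_{e_j}>0$, and $\bb_j$ is realized. All other rounds are safe, hence obeyed.

A record determines all the mechanisms and recommendations involved. Its \emph{cell} $\K_h$ is the set of $U\in\K_\emptyset$ for which the stated recommendations and strict inequalities hold. Cells are open and convex, and we ignore empty ones.

We call $(e_j,\bb_j)$ a \emph{label}, and write $\Lambda$ for the number of possible labels. A label \emph{touches} the row $a\in S_1$ if its constraint has the form $(1,a,\cdot)$ or $(1,\cdot,a)$. Put
\[
B_h=\sum_{j\le k}\log\bigl(\tau_j(\tau_j+1)\bigr),
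\]
and let $B_{a,h}$ be the part of this sum from labels that touch $a$. It measures the number of bits received about row $a$. Each label touches at most two rows, so $\sum_aB_{a,h}\le2B_h$.

\paragraph{Widths.}
Let $\nu=\max(1,\lfloor s/4\rfloor)$, so that $s/7\le\nu<s$. We measure the remaining uncertainty about $p_2$ by the Kolmogorov width
\[
\omega_h=\min_{\dim V=\nu}\ \sup_{U\in\K_h}\dist(Q(U),V),
\]
where $V$ ranges over linear subspaces of $\R^{S_2}$. The width is positive, because $Q$ maps no nonempty open set into a proper subspace. It cannot increase when the record is extended.

Let $\one_a$ denote the basis vector of row $a$. The uncertainty about that row alone is described by
\[
F_{a,h}=\{y\in\R^{S_2}:\ \one_ay^\top\in\K_h-\K_h\},
\]
an open symmetric convex subset of $(-1,1)^{S_2}$. By John's theorem \cite{Schneider}, there is a centered open ellipsoid $\mathcal E$ with $\mathcal E\subseteq F_{a,h}\subseteq\sqrt s\,\mathcal E$. Let $V_{a,h}$ be the span of its $\nu$ shortest axes.

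Finally, let $n_h=\lceil2^{k^2}/\omega_h\rceil$. Average the first $n_h$ mechanisms that the moderator would play after $h$ if it were always obeyed. Let $\hat q_h$ be the marginal of agent $2$ in this average, restricted to $S_2$.

The next lemma says that almost every matrix is a typical point of every cell that contains it. It is proved in Appendix~\ref{app:typical}.

\begin{lemma}\label{lem:typical}
For almost every $U\in\K_\emptyset$ there is $C$ with the following property. For every record $h$ of length $k\ge C$ with $U\in\K_h$, and every row $a$:
\begin{itemize}
\item[(i)] $U+2^{-Ck}(\K_h-\K_h)\subseteq\K_h$;
\item[(ii)] $\Vol F_{a,h}\ge2^{-Ck-(B_{a,h}-B_{a,f})}\Vol F_{a,f}$ for every prefix $f$ of $h$, including the empty one;
\item[(iii)] $\dist(Q(U),V)\ge2^{-Ck}\omega_h$ for $V=V_{a,h}$ and for $V=\R\hat q_h$.
\end{itemize}
\end{lemma}

Uncertainty in different rows moves the equilibrium in independent directions. This is the reason for working with the width.

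\begin{lemma}\label{lem:rows}
Let $U\in\K_h$ be invertible. Suppose that for each of $\nu+1$ rows $a$ there is $y_a$ with $U+\one_ay_a^\top\in\K_h$ and $|\langle y_a,Q(U)\rangle|\ge\rho$. Then $\omega_h\ge c\rho$, where $c>0$ depends only on $U$ and $\K_\emptyset$.
\end{lemma}
\begin{proof}
Let $U'=U+\one_ay^\top$. The $b$th entry of $y^\top\adj(U')$ is the determinant of $U'$ with row $b$ replaced by $y^\top$. This determinant is the same for $U'$ and for $U$. Thus $\langle y,Q(U')\rangle=\langle y,Q(U)\rangle$, and
\begin{equation}\label{eq:rankone}
UQ(U')=\det(U')\one-\langle y,Q(U)\rangle\one_a .
\end{equation}
Let $V$ attain $\omega_h$, and put $W=UV$. For $U'\in\K_h$, the left side of \eqref{eq:rankone} is within $O(\omega_h)$ of $W$. Taking $y=0$ gives $\dist(\one,W)=O(\omega_h)$. Taking $y=y_a$ then gives $\rho\dist(\one_a,W)=O(\omega_h)$. The squared distances of $\nu+1$ orthonormal vectors from a $\nu$-dimensional subspace sum to at least one, so $\rho=O(\omega_h)$.
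\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider the actual play in a generic game of type II. By Fubini's theorem we may assume that its matrix $U$ satisfies Lemma~\ref{lem:typical}. In each exposed round, select one constraint that is violated at a recommended action. This defines nested records $h_k$ with $U\in\K_{h_k}$. We abbreviate the subscript $h_k$ to $k$ and set
\[
\ell_k=\max\bigl(0,\log(1/\omega_k)\bigr),
\]
which is nondecreasing. The estimates below hold for large $k$. Their implicit constants may depend on the game and on the play, but not on $k$.

\paragraph{Step 1: Long waits require a small width.}
Let $\Sigma_k$ be the sum of $\pi(\bx^{(t)})$ over the rounds after the $k$th exposed round, up to and including the next one. Its expectation is the expected number of exposed rounds in that stretch, which is at most one. By Markov's inequality and the Borel--Cantelli lemma, almost surely all $\Sigma_k$ are finite and $\Sigma_k\le k^2$ for large $k$.

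Suppose that only finitely many rounds are exposed. By Lemma~\ref{lem:hoffman}(i), the mechanisms then converge to $\bx^\star$ along the obedient continuation of some record. For a fixed seed there are countably many such limits. A given distribution $q$ satisfies $Uq\in\R\one$ only on a null set of matrices. We may therefore assume that $h_k$ is defined for all $k$.

If $\tau_{k+1}\ge n_k$, then the mechanisms that define $\hat q_k$ are all played in the stretch counted by $\Sigma_k$. Lemma~\ref{lem:hoffman}(i) gives
\[
\dist(Q(U),\R\hat q_k)=O(\|\hat q_k-p_2\|)=O(k^2/n_k)=O(k^22^{-k^2}\omega_k).
\]
For large $k$ this contradicts Lemma~\ref{lem:typical}(iii). Hence $\tau_{k+1}<n_k$, and
\begin{equation}\label{eq:bits}
B_{k+1}\le B_k+2\ell_k+O(k^2).
\end{equation}

\paragraph{Step 2: A row is narrow in few directions.}
Let $r_1\le\dots\le r_s\le\sqrt s$ be the semi-axes of the ellipsoid chosen for $F_{a,k}$. Lemma~\ref{lem:typical}(ii) with the empty prefix gives $r_1\cdots r_s\ge2^{-B_{a,k}-O(k)}$. Therefore
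\begin{equation}\label{eq:axes}
r_l\ge2^{-B_{a,k}/l-O(k)}\qquad(1\le l\le s).
\end{equation}
In particular, every $F_{a,k}$ contains a multiple of $Q(U)$ of length $2^{-B_k-O(k)}$. Lemmas~\ref{lem:typical}(i) and \ref{lem:rows} then give
\begin{equation}\label{eq:crude}
\ell_k\le B_k+O(k).
\end{equation}
This crude bound will suffice for $s\le3$.

\paragraph{Step 3: The width shrinks slowly.}
Let $s\ge4$, so that $s\ge4\nu$. We claim that
\begin{equation}\label{eq:width}
\ell_{k+\nu}\le\ell_k+2B_k/\nu^2+O(k).
\end{equation}
At most $\nu-1$ rows have $B_{a,k}>2B_k/\nu$. At most $2\nu$ rows are touched by the labels $k+1,\dots,k+\nu$. So at least $\nu+1$ rows have neither property. Let $a$ be one of them.

By \eqref{eq:axes} with $l=\nu+1$, the set $F_{a,k}$ contains a centered ball of radius $2^{-2B_k/\nu^2-O(k)}$ in the subspace $V_{a,k}^\perp$. By Lemma~\ref{lem:typical}(iii), the projection of $Q(U)$ onto this subspace has length at least $2^{-O(k)}\omega_k$. Hence some $y\in F_{a,k}$ satisfies
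\begin{equation}\label{eq:y}
\langle y,Q(U)\rangle\ge2^{-2B_k/\nu^2-O(k)}\omega_k .
\end{equation}

We next show that this uncertainty survives $\nu$ further exposed rounds. Since $B_{a,k+\nu}=B_{a,k}$, Lemma~\ref{lem:typical}(ii) shows that $F_{a,k+\nu}$ occupies at least a $2^{-O(k)}$ fraction of the volume of $F_{a,k}$. Apply the linear map that sends the ellipsoid of $F_{a,k}$ to the unit ball. The ellipsoid of $F_{a,k+\nu}$ then has semi-axes at most $\sqrt s$ and volume at least $2^{-O(k)}$. All its semi-axes are therefore at least $2^{-O(k)}$, and
\[
2^{-O(k)}F_{a,k}\subseteq F_{a,k+\nu}.
\]
By Lemma~\ref{lem:typical}(i), a multiple $y_a=2^{-O(k)}y$ satisfies $U+\one_ay_a^\top\in\K_{k+\nu}$. It still satisfies \eqref{eq:y}. Lemma~\ref{lem:rows} now gives $\omega_{k+\nu}\ge2^{-2B_k/\nu^2-O(k)}\omega_k$, which implies \eqref{eq:width}.

\paragraph{Step 4: Solving the recursion.}
For $s\ge4$, put $Y_k=\max(\ell_k,\nu^{-3/2}B_k)$ and $\mu=2\nu^{-1/2}$. By \eqref{eq:width} and \eqref{eq:bits},
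\[
\ell_{k+\nu}\le(1+\mu)Y_k+O(k),
\qquad
\nu^{-3/2}B_{k+\nu}\le Y_k+\mu\ell_{k+\nu}+O(k^2).
\]
Thus $Y_{k+\nu}\le(1+\mu)^2Y_k+O(k^2)$, and $B_k=O((1+\mu)^{2k/\nu})$. For $s\le3$ we have $\nu=1$, and \eqref{eq:bits} and \eqref{eq:crude} give $B_k=O(3^k)$. In both cases
\[
\log B_k\le6k\nu^{-3/2}+O(1).
\]
Let $N_T$ be the number of exposed rounds among the first $T$. The $k$th exposed round has number at most $2^{B_k}$, so $T<2^{B_{N_T+1}}$. Consequently
\[
N_T\ge\tfrac16\nu^{3/2}\log\log T-O(1).
\]
By (C2) and the strong law for martingales, $D_T\ge(\frac12-o(1))N_T$ almost surely. Since $\nu^{3/2}/12\ge(s/7)^{3/2}/12\ge s^{3/2}/250$, the theorem follows. \qed

\appendix

\section{Omitted proofs from Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:boxes}}

Fix $\ba^0\in R$. The indifference equations of agent $i$ express the $t_i$ payoffs $u_i(a,\ba^0_{-i})$, $a\in R_i\setminus\{a_i^0\}$, as rational functions of $p_{-i}$ and her other payoffs in $R$. Comparing transcendence degrees over $\Q$ gives $|R|\le|R|-t_i+\sum_{j\ne i}t_j$, which is (i).

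Let $u_R$ be the list of all $n|R|$ payoffs in $R$, and let $t=\sum_it_i$. Using the equations of all agents,
\[
n|R|\le\trdeg\Q(u_R,p)\le n|R|-t+\trdeg\Q(p)\le n|R| .
\]
So $p$ is algebraic over $\Q(u_R)$, and $\trdeg\Q(p)=t$. Equality in (ii) would make $u_i(b,\ba^0_{-i})$ algebraic over the other payoffs, contrary to genericity.

If $t_i\ge1$, then $p_i$ has a transcendental entry. Let $p'$ be an equalizer on a disjoint box $R'$ with $p'_i=p_i$. That entry is then algebraic over both $\Q(u_R)$ and $\Q(u_{R'})$. Hence $\trdeg\Q(u_R,u_{R'})\le n|R|+n|R'|-1$, again contrary to genericity. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

\paragraph{Step 1: Every CE is invariant.}
Let $\bx$ be a CE, and let $O\ni\bx$ be an open ball with rational center and radius. By the Tarski--Seidenberg theorem, the set of games with a CE in $O$ is described by the signs of finitely many nonzero rational polynomials. None of them vanishes at $u$, so this set contains a neighborhood of $u$.

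Consequently, for any payoff vector $w$, the games $u+\epsilon w$ have CEs $\bx_\epsilon$ that converge to $\bx$ as $\epsilon\downarrow0$. Indicating the payoffs by a superscript, we have
\[
0\ge\Phi^{u+\epsilon w}_\alpha(\bx_\epsilon)=\Phi^u_\alpha(\bx_\epsilon)+\epsilon\Phi^w_\alpha(\bx_\epsilon)\ge\epsilon\Phi_\alpha^w(\bx_\epsilon).
\]
So $\Phi^w_\alpha(\bx)\le0$ for all $w$, and by linearity $\Phi^w_\alpha(\bx)=0$. When $w$ is the indicator of a single payoff of agent $j$, this is a balance equation of chain $j$. Thus $\bx(\cdot,\ba_{-j})$ is an invariant measure of chain $j$, for all $j$ and $\ba_{-j}$. In particular, the action $a$ in the statement is recurrent, and its class contains $b$.

\paragraph{Step 2: Recurrent classes carry equalizers.}
Choose a recurrent class $R_j$ of each chain, with stationary distribution $p_j$. At a pure profile, $\Phi_\alpha$ equals $\sum_j\mathcal L_ju_j$, where $\mathcal L_j$ is the generator of chain $j$ acting on coordinate $j$. Averaging over $p_j$ annihilates the $j$th term. So $\Phi_\alpha$ has mean zero under $\bigotimes_jp_j$, and, being nonnegative, it vanishes on $R=\prod_jR_j$.

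Averaging over $p_{-j}$ alone now shows that $\mathcal L_ju_j(\cdot,p_{-j})=0$ on $R_j$. A harmonic function on a finite recurrent class is constant. Hence $p$ is an equalizer on $R$.

\paragraph{Step 3: Uniqueness.}
Take $R_i$ to be the class of $a$ and $b$. By Lemma~\ref{lem:boxes}(i), some $j\ne i$ also has $|R_j|\ge2$. Suppose that some chain $l$ has a second recurrent class. Substituting it for $R_l$ gives an equalizer on a disjoint box, in which at least one of $p_i$ and $p_j$ is unchanged. This contradicts Lemma~\ref{lem:boxes}(iii).

The invariant measures of each chain $l$ are therefore the multiples of $p_l$. By Step 1, every CE equals $\bigotimes_lp_l$. This distribution is not pure, because $|R_i|\ge2$. \qed

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:typical}

\subsection{Proof of Lemma~\ref{lem:typical}}

We use two classical facts about a bounded open convex set $\K\subset\R^N$. The Minkowski--Radon inequality \cite{Schneider} says that its centroid $c$ satisfies $c-\K\subseteq N(\K-c)$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} says that
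\[
\sup_{\K}|P|\le\Bigl(\frac{4N\Vol\K}{\Vol Z}\Bigr)^{\deg P}\sup_Z|P|
\]
for every real polynomial $P$ and every $Z\subseteq\K$ of positive measure. Here $N=s^2$. Put $\epsilon_k=(4\Lambda)^{-k}$.

\paragraph{Separation of cells.}
Take two distinct records with the same sequence of labels, and let $j$ be the first index at which their waiting times differ. They prescribe the same history before the earlier of their $j$th exposed rounds. In that round they therefore have the same mechanism $\bx$ and the same recommendation. One record requires $\varphi_{e_j}(\bx)>0$, and the other requires $\varphi_{e_j}(\bx)<0$. This has two consequences.
\begin{itemize}
\item[(S1)] The two cells are disjoint.
\item[(S2)] If the cells contain two matrices that differ only in row $a$, then label $j$ touches $a$.
\end{itemize}
By (S1), the cells of length $k$ have total volume at most $\Lambda^k$. Suppose that we remove from each of them a subset of relative volume $O(\epsilon_k)$. The volume removed at length $k$ is then $O(4^{-k})$. By the Borel--Cantelli lemma, almost every $U$ is removed at only finitely many lengths.

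\paragraph{Part (i).}
Let $c$ be the centroid of $\K_h$. Keep the subset $(1-\epsilon_k)\K_h+\epsilon_kc$, whose complement has relative volume at most $N\epsilon_k$. The Minkowski--Radon inequality gives $c+(N+1)^{-1}(\K_h-\K_h)\subseteq\K_h$. Every kept $U$ therefore satisfies
\[
U+\frac{\epsilon_k}{N+1}(\K_h-\K_h)\subseteq\K_h,
\]
which gives (i). By (S1), a matrix lies in only finitely many cells of each length, and these cells are open. After increasing $C$, we thus also have
\begin{equation}\label{eq:prefix}
U+2^{-Ck}(\K_f-\K_f)\subseteq\K_f\qquad\text{for every prefix $f$ of $h$.}
\end{equation}

\paragraph{Part (ii).}
Fix a row $a$ and the values of all other rows. Write $\K_h^a\subseteq\R^{S_2}$ for the resulting section of $\K_h$. Fix also $k'\le k$, a sequence of $k$ labels, and a record $f$ of length $k'$ that carries the first $k'$ of them.

Consider the extensions $h$ of $f$ with these $k$ labels and with $\K_h^a\ne\emptyset$. By (S2), each is determined by those $\tau_j$, $j>k'$, whose labels touch $a$. Since $\sum_{\tau\ge1}1/(\tau(\tau+1))=1$,
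\[
\sum_h2^{-(B_{a,h}-B_{a,f})}\le1 .
\]
The sections that violate
\begin{equation}\label{eq:section}
\Vol\K^a_h\ge\epsilon_k2^{-(B_{a,h}-B_{a,f})}\Vol\K_f^a
\end{equation}
therefore have total volume at most $\epsilon_k\Vol\K_f^a$. Sum over $f$ using (S1), integrate over the other rows, and then sum over the label sequences, $k'$ and $a$. The matrices involved in a violation at length $k$ have volume at most $s(k+1)4^{-k}$. So for almost every $U$, the sections through $U$ satisfy \eqref{eq:section} at all large lengths.

The set $F_{a,h}$ contains a translate of $\K_h^a$. By \eqref{eq:prefix}, $\K_f^a$ contains a translate of $2^{-Ck}F_{a,f}$. Together with \eqref{eq:section}, this gives (ii) with a larger $C$.

\paragraph{Part (iii).}
Each of the $s+1$ subspaces $V$ in question has dimension at most $\nu$ and is the same for all $U\in\K_h$. The function $P(U)=\dist(Q(U),V)^2$ is a polynomial of degree at most $2s$, and $\sup_{\K_h}P\ge\omega_h^2$. By the Remez inequality, the subset of $\K_h$ on which
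\[
P(U)<\Bigl(\frac{\epsilon_k}{4N}\Bigr)^{2s}\omega_h^2
\]
has relative volume at most $\epsilon_k$. Removing these subsets gives (iii). \qed

\end{document}
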